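# The Worst-Case Rate of Forward-Backward Contraction Methods with Line Search for Convex Minimization in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimizing the sum of two convex functions, one with a Lipschitz gradient, when a minimizer exists. We study methods that predict by a forward-backward step with stepsize bounded below, and then make an arbitrary correction. The correction must contract towards the solution set, with a fixed constant, in a way certified by the data at the iterates and the accepted predictions. Under the gradient test of Tseng and of Bello Cruz and Nghia, the optimal dimension-free rate of such methods is exactly of order $k^{-5/4}$. If any line search that does not increase the objective is allowed, the optimal rate is $k^{-4/3}$, up to a factor $(\log k)^{1/3}$. The upper bounds are attained by a new Fejér monotone, weakly convergent algorithm, which uses a bound on the Lipschitz constant. The lower bounds hold even when stepsizes and corrections are chosen with full knowledge of the problem.

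**Keywords:** convex minimization problem; forward-backward splitting method; projection and contraction method; line search; lower bound

## 1. Introduction

Let $H$ be a real Hilbert space, let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $g:H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. We consider the problem

$$\min_{x\in H}F(x):=f(x)+g(x).\tag{1}$$

Its solution set $S_*$ is assumed nonempty. We write $F_*=\min F$ and, for a starting point $x^0$, $D=\operatorname{dist}(x^0,S_*)$. The forward-backward step [1] is

$$J(x,\alpha)=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)).$$

Tseng [2] and Bello Cruz and Nghia [3] choose the stepsize as follows.

**Linesearch 1.** Given $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac12)$, take the largest $\alpha_k\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which $y^k=J(x^k,\alpha_k)$ satisfies

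$$\alpha_k\|\nabla f(x^k)-\nabla f(y^k)\|\le\delta\|x^k-y^k\|.\tag{2}$$

Put $d_k=x^k-y^k-\alpha_k(\nabla f(x^k)-\nabla f(y^k))$. Several algorithms share this prediction and differ only in the correction.

**Algorithm 1** ([3]). $x^{k+1}=y^k$.

**Algorithm 2** ([2]). $x^{k+1}=x^k-d_k$.

In 2020, Suantai, Kankam and Cholamjiak [4] used a correction of the projection and contraction type [5,6].

**Algorithm 3** ([4]). For $\gamma\in(0,2)$, $x^{k+1}=x^k-\gamma(1-\delta)\dfrac{\|x^k-y^k\|^2}{\|d_k\|^2}\,d_k$.

All three convergence proofs rest on the contraction inequality

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-c\|x^k-y^k\|^2\tag{3}$$

for $u\in S_*$. The constants are $c=1-2\delta$, $1-\delta^2$ and $\gamma(2-\gamma)(1-\delta)^2/(1+\delta^2)$, respectively.

The rates known for methods of this type are $O(1/k)$, or $o(1/k)$ on a fixed problem [3,7,8]. In [4], the main challenge is identified as the design of faster algorithms, and the best line search parameters are sought by experiment. This raises a general question: how fast can such a method be when both the line search and the correction are chosen as well as possible?

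Given the points $x^0,y^0,\dots,x^k,y^k$, let $K_k$ be the union of the sets $\operatorname{argmin}(\tilde f+g)$, over all convex $\tilde f$ with $L$-Lipschitz gradient that have the same values and gradients as $f$ at these points. Thus $K_k\supseteq S_*$ consists of the points that these data do not rule out as solutions.

**Definition 1.** Let $c\in(0,1]$. A sequence $(x^k,\alpha_k,y^k)_{k\ge0}$ is a *$c$-contraction run* if, for every $k$, we have $\alpha_k\ge c/L$, $y^k=J(x^k,\alpha_k)$, and (3) holds for all $u\in K_k$.

Algorithms 1–3 generate contraction runs, because their proofs of (3) apply to every such $\tilde f$, and Linesearch 1 gives $\alpha_k\ge\min\{\sigma,\theta\delta/L\}$. The definition prescribes no formula for $x^{k+1}$ and no limit on memory. Rejected trial points are free and may guide every choice, but they are not part of the certificate for (3).

Besides (2), we consider the descent test

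$$F(y^k)\le F(x^k).\tag{4}$$

It is implied by (2), by Armijo-type rules and by exact line search. For fixed $c$ and $\delta$, we prove the following bounds on the worst case of $(F(y^N)-F_*)/(LD^2)$ over all dimensions.

| Line search test | Attained by Algorithm 4 (Theorem 1) | Lower bound for all contraction runs (Theorem 2) |
|---|---|---|
| gradient test (2) | $N^{-5/4}$ | $N^{-5/4}$ |
| descent test (4) | $N^{-4/3}$ | $N^{-4/3}(\log N)^{-1/3}$ |

Unlike Algorithms 1–3, Algorithm 4 needs a bound on $L$.

The methods of Nesterov [9] and of Beck and Teboulle [10] attain $O(N^{-2})$, but they are not Fejér monotone. Long steps without momentum give the silver exponent $1.271\ldots$ [11,12], or $1.119\ldots$ if the bound must hold at every iteration [13]. These exponents are optimal for predetermined gradient stepsizes [14,15], though adaptive stepsizes can beat the first [16]. The schedules of [11–13] need not satisfy (2), (3) or (4). To our knowledge, no exponent above $1$ was known for contraction runs, and the only available lower bound was the general one of order $N^{-2}$ [17].

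The algorithm combines three known tools: the forward-backward envelope [18], subgradient aggregation from bundle methods [19], and extrapolation as in [9]. Its new feature is that a long forward-backward step is used only to certify the extrapolation. The lower bound uses the max functions of [17], smoothed as in [20], together with the interpolation idea of [21].

Section 2 collects preliminaries. Section 3 contains the algorithm and both theorems. Section 4 treats compressed sensing, and Section 5 concludes.

## 2. Preliminaries

Write $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We use the following standard facts [3,10,22]:

$$\|\nabla f(y)-\nabla f(x)\|^2\le2LD_f(y,x),\qquad D_f(y,x)\le2D_f(z,x)+L\|y-z\|^2,\tag{5}$$

$$\|x-J(x,\alpha')\|\le(\alpha'/\alpha)\|x-J(x,\alpha)\|\qquad(\alpha'\ge\alpha>0),\tag{6}$$

$$\|J(x,\alpha)-u\|^2\le\|x-u\|^2-(1-\alpha L)\|x-J(x,\alpha)\|^2\qquad(u\in S_*).\tag{7}$$

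The second inequality in (5) follows from the first and the descent lemma for $D_f(\cdot,x)$.

**Lemma 1** ([22]). *If a sequence is Fejér monotone with respect to a nonempty set $S$ and all its weak cluster points lie in $S$, then it converges weakly to a point of $S$.*

Let $\varphi$ be proper, lower semicontinuous and convex, and let $P=\operatorname{prox}_\varphi$. The Moreau envelope $z\mapsto\varphi(Pz)+\frac12\|z-Pz\|^2$ is convex and has the $1$-Lipschitz gradient $z-Pz\in\partial\varphi(Pz)$. It has the same minimizers and minimum value as $\varphi$.

**Lemma 2.** *Let $g=0$ and $L=1$, and let $f$ be the Moreau envelope of $\varphi$. For a contraction run, put $Z_k=\{x^0,y^0,\dots,x^k,y^k\}$ and $m_k=\min_{z\in Z_k}\varphi(Pz)$. Then:*

*(i) $\{\varphi\le m_k\}\subseteq K_k$;*

*(ii) $x^{k+1}-x^k\in\operatorname{span}\{\nabla f(z):z\in Z_k\}$.*

**Proof.** Let $\tilde\varphi$ be the maximum of the constant $m_k$ and the affine functions $\varphi(Pz)+\langle\nabla f(z),\cdot-Pz\rangle$, $z\in Z_k$. Then $\tilde\varphi(Pz)=\varphi(Pz)$ and $z-Pz\in\partial\tilde\varphi(Pz)$. So the Moreau envelope of $\tilde\varphi$ agrees with $f$ to first order on $Z_k$, and

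$$K_k\supseteq\operatorname{argmin}\tilde\varphi\supseteq\{\varphi\le m_k\}\ne\emptyset.$$

If $e$ is orthogonal to all $\nabla f(z)$, then $\operatorname{argmin}\tilde\varphi$ contains a line with direction $e$. Inequality (3) along this line forces $\langle x^{k+1}-x^k,e\rangle=0$. $\square$

## 3. Main Results

Throughout, $q=4$ refers to the gradient test (2), and $q=3$ to the descent test (4).

### 3.1. An Accelerated Contraction Algorithm

Fix $\delta\in(0,\frac12)$ and multiply $f$ and $g$ by $\delta/L$. Then $\nabla f$ is $\delta$-Lipschitz, stepsize $1$ corresponds to the original stepsize $\delta/L$, and the tests are unchanged. Define

$$w(x)=J(x,1),\qquad r(x)=x-w(x),\qquad p(x)=x-\nabla f(x),\qquad b(x)=p(x)-w(x),$$

$$\Phi(x)=f(x)-\langle\nabla f(x),r(x)\rangle+\tfrac12\|r(x)\|^2+g(w(x)).$$

Then $b(x)\in\partial g(w(x))$ and $F(w(x))\le\Phi(x)\le F(x)$. We write $w_k,r_k,p_k,b_k,\Phi_k$ for the values at $x^k$.

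**Algorithm 4.**

**Step 0.** Choose $q\in\{3,4\}$ and $x^0\in H$. Set $v_0=r_0$, $e_0=0$, $s=1$ and $k=0$.

**Step 1.** Put $\lambda_k=32s^2$ and calculate $\hat y=J(x^k,6s)$. Check whether

$$\|r_k\|\le2\|v_k\|,\qquad e_k\le s\|v_k\|^2,\qquad F(\hat y)\le\Phi_k-4s\|v_k\|^2.\tag{8}$$

If $q=4$, also check (2) for the stepsize $6s$ and the point $\hat y$.

**Step 2.** If all checks succeed, take a *long step*:

$$\alpha_k=6s,\qquad y^k=\hat y,\qquad x^{k+1}=w_k-sv_k.$$

Otherwise take a *short step*: $\alpha_k=1$ and $x^{k+1}=y^k=w_k$.

**Step 3.** Calculate $\bar e_k=e_k+\Phi_{k+1}-\Phi_k-\langle v_k,p_{k+1}-p_k\rangle$. Let $\beta_k$ minimize

$$E_k(\beta)=(1-\beta)\bar e_k+\tfrac{\lambda_k}2\|(1-\beta)v_k+\beta r_{k+1}\|^2$$

over $[0,1]$. Set $v_{k+1}=(1-\beta_k)v_k+\beta_kr_{k+1}$ and $e_{k+1}=(1-\beta_k)\bar e_k$.

**Step 4.** If $s^q$ long steps have been taken with the current $s$, double $s$. Increase $k$ by one and return to Step 1.

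Each iteration uses two proximal steps and at most two evaluations of each of $f$, $g$ and $\nabla f$.

**Theorem 1.** *Algorithm 4 generates a $c$-contraction run with $c=\min\{\delta,1/144\}$. The run satisfies (4), and also (2) if $q=4$. The sequence $(x^k)$ converges weakly to a point of $S_*$. In the original scaling,*

$$\max\{F(y^k),F(w_k)\}-F_*\le\frac{C\,LD^2}{k^{1+1/q}}\qquad(k\ge1),$$

*where $C$ depends only on $\delta$.*

In this subsection, $C$ denotes varying constants that depend at most on $\delta$. Let primes denote values at $x'$, and put $D_g(z,w)=g(z)-g(w)-\langle b,z-w\rangle$. Since $\Phi=f(x)-\frac12\|\nabla f(x)\|^2+g(w)+\frac12\|b\|^2$, direct expansion and (5) give

$$\begin{aligned}\mathcal B(x',x)&:=\Phi'-\Phi-\langle r,p'-p\rangle\\&=D_f(x',x)-\tfrac12\|\nabla f(x')-\nabla f(x)\|^2+D_g(w',w)+\tfrac12\|b'-b\|^2\\&\ge\tfrac12D_f(x',x)+D_g(w',w)+\tfrac12\|b'-b\|^2.\end{aligned}\tag{9}$$

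**Lemma 3.** *We have $e_k,\bar e_k\ge0$. For every $u\in S_*$,*

$$\Phi_k-F_*\le\langle v_k,w_k-u\rangle+2e_k+\|v_k\|^2.\tag{10}$$

**Proof.** By induction, there are convex weights $\chi_0,\dots,\chi_k$ such that

$$v_k=\sum\chi_ir_i,\qquad e_k=\sum\chi_i\mathcal B(x^k,x^i),\qquad\bar e_k=\sum\chi_i\mathcal B(x^{k+1},x^i).$$

This proves the first claim. Put $e_*=\sum\chi_i\mathcal B(u,x^i)$. Since $w(u)=u$ and $\Phi(u)=F_*$,

$$\Phi_k-F_*=e_k-e_*+\langle v_k,w_k-u\rangle+\langle v_k,b_k-b(u)\rangle.$$

By Young's inequality and (9), the last term is at most

$$\|v_k\|^2+\tfrac12\sum\chi_i\big(\|b_k-b_i\|^2+\|b_i-b(u)\|^2\big)\le\|v_k\|^2+e_k+e_*.\qquad\square$$

Let $\nu_k=1+s$ for a long step and $\nu_k=1$ for a short step. Define

$$\Delta_k=r_{k+1}-v_k,\qquad\pi_k=\langle\Delta_k,v_k\rangle,\qquad U_k=\tfrac12\|v_k\|^2+e_k/\lambda_k,\qquad\Gamma_k=\lambda_kU_k-E_k(\beta_k).$$

Then $w_{k+1}-w_k=-\nu_kv_k-\Delta_k$. For any $z\in H$, inequality (9) for $\mathcal B(x^k,x^{k+1})$ and Young's inequality yield

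$$\begin{aligned}\Phi_{k+1}-\Phi_k-\langle z,p_{k+1}-p_k\rangle&\le\langle r_{k+1}-z,w_{k+1}-w_k\rangle+\tfrac12\|r_{k+1}-z\|^2\\&=-\nu_k\pi_k-\tfrac12\|\Delta_k\|^2+\nu_k\langle z-v_k,v_k\rangle+\tfrac12\|z-v_k\|^2\\&\le-\nu_k\pi_k-\tfrac12\|\Delta_k\|^2+\tfrac{\nu_k}2\big(\|z\|^2-\|v_k\|^2\big).\end{aligned}\tag{11}$$

**Lemma 4.** *We have $\Gamma_k\ge0$ and $U_{k+1}\le U_k-\Gamma_k/\lambda_k$, with equality if $\lambda_{k+1}=\lambda_k$. Moreover,*

$$\nu_k|\pi_k|\le2\Gamma_k,\qquad\|\Delta_k\|^2\le4\Gamma_k,\qquad e_k\le\tfrac32\lambda_k\Gamma_k,\tag{12}$$

$$\|v_{k+1}-v_k\|^2\le6\Gamma_k/\lambda_k,\qquad\|v_k\|^2-\|v_{k+1}\|^2\le6\Gamma_k/\lambda_k.\tag{13}$$

**Proof.** We omit the index $k$. By (11) with $z=v$, we have $\bar e\le e-\nu\pi-\frac12\|\Delta\|^2$. Compare the minimum of $E$ with its values at $0$ and at $\beta=2\nu/(\lambda+2\nu)$. This $\beta$ satisfies $\lambda\beta=2\nu(1-\beta)$ and $\nu\beta\le\frac14$. We obtain

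$$\Gamma\ge\nu\pi+\tfrac12\|\Delta\|^2,\qquad\frac{\Gamma}{1-\beta}\ge\frac{2\nu}{\lambda}e-\nu\pi+\tfrac14\|\Delta\|^2.$$

Their sum shows that $\Gamma\ge0$. Since $\beta\le\frac12$, the two inequalities and their sum give (12), and hence $\bar e-e\le2\Gamma$.

Because $E$ is a quadratic minimized over $[0,1]$ at $\beta_k$,

$$\tfrac\lambda2\|v_{k+1}-v_k\|^2\le E(0)-E(\beta_k)=\Gamma+\bar e-e\le3\Gamma.$$

Also, $\frac\lambda2(\|v_k\|^2-\|v_{k+1}\|^2)=\Gamma+e_{k+1}-e\le3\Gamma$. The claim about $U_{k+1}$ follows from $\lambda_{k+1}\ge\lambda_k$. $\square$

Call the set of iterations that use a given value of $s$ a *stage*. The next lemma shows that a rejected long step forces $U$ to decrease at nearby iterations.

**Lemma 5.** *There is $\eta=\eta(\delta)>0$ with the following property. Suppose that iterations $k-1,\dots,k+6s$ belong to the stage with parameter $s$, and that*

$$\Xi_k:=s(\Gamma_{k-1}+\Gamma_k)+\sum_{i=k}^{k+6s}\Gamma_i\le\eta s^{3-q}U_{k-1}.$$

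*Then step $k$ is long.*

**Proof.** Write $\Xi=\Xi_k$, $\alpha=6s$ and $\bar y=x^k-\alpha r_k$. Let $j$ be the first index with $S:=\sum_{i=k}^{j-1}\nu_i\ge\alpha$. Then $j\le k+6s$ and $S\le7s$.

*The next iterates are nearly collinear.* We have $r_k-v_k=(1-\beta_{k-1})\Delta_{k-1}$ and $\|r_k\|^2-\|v_{k-1}\|^2=2\pi_{k-1}+\|\Delta_{k-1}\|^2$. So (12), (13) and the Cauchy–Schwarz inequality give, for $k\le i\le j$,

$$\|r_k-v_i\|^2\le C\Xi/s,\qquad\|r_k\|^2-\|v_i\|^2\le C\Xi/s.\tag{14}$$

Now $w_j-w_k+Sr_k=\sum_{i=k}^{j-1}(\nu_i(r_k-v_i)-\Delta_i)$ and $r_j-r_k=\Delta_{j-1}+v_{j-1}-r_k$. Hence

$$\|w_j-w_k+Sr_k\|^2+\|x^j-x^k+Sr_k\|^2\le Cs\Xi.\tag{15}$$

Sum (11) with $z=r_k$ over the indices $k,\dots,j-1$. By (12) and (14), $\mathcal B(x^j,x^k)\le C\Xi$. By (9),

$$D_f(x^j,x^k)+D_g(w_j,w_k)\le C\Xi.\tag{16}$$

*The trial point is close to them.* Put

$$\tilde x=x^k+\tfrac\alpha S(x^j-x^k),\qquad\tilde w=w_k+\tfrac{\alpha-1}S(w_j-w_k).$$

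By (15), both points are within $C\sqrt{s\Xi}$ of $\bar y$. By (16) and convexity, $D_f(\tilde x,x^k)+D_g(\tilde w,w_k)\le C\Xi$.

The point $\hat y=J(x^k,\alpha)$ minimizes $D_g(\cdot,w_k)+\frac1{2\alpha}\|\cdot-\bar y\|^2$. Comparing it with $\tilde w$, and then using (5) with $z=\tilde x$, we get

$$D_g(\hat y,w_k)+\|\hat y-\bar y\|^2+D_f(\hat y,x^k)+\|\nabla f(\hat y)-\nabla f(x^k)\|^2\le Cs\Xi.\tag{17}$$

Consequently,

$$\begin{aligned}F(\hat y)&=\Phi_k-(\alpha-\tfrac12)\|r_k\|^2+\langle r_k,\hat y-\bar y\rangle+D_f(\hat y,x^k)+D_g(\hat y,w_k)\\&\le\Phi_k-5s\|r_k\|^2+Cs\Xi.\end{aligned}\tag{18}$$

*The checks succeed.* By Lemma 4, $\frac12\|v_k\|^2\ge U_{k-1}-2\Xi$. For $\eta\le\frac14$, this gives $\Xi\le\eta s^{3-q}\|v_k\|^2$. By (12),

$$e_k\le48\eta s\|v_k\|^2,\qquad\|r_k-v_k\|^2\le4\eta\|v_k\|^2.$$

Together with (18), these inequalities imply (8) when $\eta$ is small. If $q=4$, then $s\Xi\le\eta\|v_k\|^2$. For small $\eta$, (17) then gives $\|x^k-\hat y\|\ge\alpha\|v_k\|/2$ and $\|\nabla f(\hat y)-\nabla f(x^k)\|\le\delta\|v_k\|/2$. Hence (2) holds. $\square$

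**Proof of Theorem 1.** *Contraction.* Let $u\in K_k$ minimize $\tilde f+g$. All quantities used below are determined by the data at $x^0,\dots,x^k,y^k$. Hence (7) and (10) apply to $\tilde f+g$, whose minimum is at most $F(y^k)$.

For a short step, (7) gives (3), and both tests hold. For a long step, (8) and (10) give $\langle v_k,w_k-u\rangle\ge s\|v_k\|^2$. Therefore

$$\|x^{k+1}-u\|^2\le\|w_k-u\|^2-s^2\|v_k\|^2\le\|x^k-u\|^2-s^2\|v_k\|^2.$$

By (6) and (8), $\|x^k-y^k\|\le12s\|v_k\|$, which proves (3). In both cases $F(y^k)\le\Phi_k\le F(x^k)$.

*Progress in a stage.* We may assume $D>0$. By (10) and Fejér monotonicity,

$$\Phi_k-F_*\le D\sqrt{2U_k}+2\lambda_kU_k.\tag{19}$$

Let $s_j=2^j$, and let $V_j$ be the value of $U$ at the start of stage $j$. By (11) with $z=0$ and (12),

$$\Phi_{k+1}\le\Phi_k-\tfrac{\nu_k}2\|v_k\|^2+2\Gamma_k.$$

At each long step of a completed stage $j$, (8) gives $\|v_k\|^2\ge U_k\ge V_{j+1}$. Summing over the stage and using (19), we find

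$$\tfrac12s_j^{q+1}V_{j+1}\le D\sqrt{2V_j}+128s_j^2V_j.$$

Thus $X_j=s_j^{2q+2}V_j/D^2$ satisfies $X_0\le2$ and

$$X_{j+1}\le2^{11}\big(\sqrt{2X_j}+128s_j^{1-q}X_j\big).$$

Once $s_j^{q-1}\ge2^{19}$, this implies $X_{j+1}\le\max\{X_j,2^{25}\}$. Hence all $X_j$ are bounded by an absolute constant $X$.

*Length of a stage.* Let $k$ lie in stage $j$. If $U_k=0$, the required bound follows from (19), so assume $U_k>0$. Consider the iterations before $k$ in a stage $i\le j$, and write $s=s_i$. At most $s^q$ of them are long.

Apart from at most $6s+2$ boundary indices, every short step $l$ among them has $\Xi_l/U_{l-1}>\eta s^{3-q}$, by Lemma 5. Since $U$ is nonincreasing and $\Gamma_m/U_m\le32s^2\log(U_m/U_{m+1})$, these ratios sum to at most $Cs^3\log(V_i/U_k)$. So the number of iterations considered is at most $Cs_i^q(1+\log(V_i/U_k))$.

Put $Q=XD^2/(s_j^{2q+2}U_k)\ge1$. Then $V_i/U_k\le2^{10(j-i)}Q$. Summing over $i\le j$ gives

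$$k\le Cs_j^q(1+\log Q)\le Cs_j^qQ^{q/(2q+2)}\le C(D^2/U_k)^{q/(2q+2)}.$$

Hence $\sqrt{U_k}\le CDk^{-1-1/q}$. Also $\lambda_k\sqrt{U_k}\le32\sqrt X\,D$, so (19) gives the stated rate.

Finally, (3) implies $x^k-y^k\to0$. Since $F(y^k)\to F_*$ and $F$ is weakly lower semicontinuous, every weak cluster point of $(x^k)$ lies in $S_*$. Lemma 1 completes the proof. $\square$

### 3.2. The Lower Bound

**Theorem 2.** *For every $c\in(0,1]$ there is $c'>0$ with the following property. Let $q\in\{3,4\}$, $L>0$ and $N\ge2$. There is an instance of (1) with $g=0$, on a Euclidean space of dimension $O_c(N\log N)$, and a point $x^0\notin S_*$, such that the following holds.*

*(i) If $q=4$, every $c$-contraction run from $x^0$ that satisfies (2), with any $\delta\le1$, has*

$$F(z)-F_*\ge c'LD^2N^{-5/4}.$$

*(ii) If $q=3$, every $c$-contraction run from $x^0$ that satisfies (4) has*

$$F(z)-F_*\ge c'LD^2N^{-4/3}(\log N)^{-1/3}.$$

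*Here $z$ is any point in the convex hull of $x^0,y^0,\dots,x^N,y^N$.*

The instance is a long valley with obstacles of many sizes. An obstacle of size $n$ takes about $n$ iterations to explore. Until it has been explored, it deflects the gradient into a wall, so that long predictions fail the test.

We no longer use the notation of Section 3.1. By scaling, we take $L=1$. We may assume that $N$ is large in terms of $c$, since an instance for a larger $N$ also serves for a smaller one. Put

$$\kappa=c^3/1728,\qquad B=\kappa^{-31},\qquad t=\big(\Theta N(\log N)^{4-q}\big)^{1/q},\qquad T=4t(N+1),\qquad\Lambda=\kappa^9t^2,$$

where $\Theta=\Theta(c)$ is fixed below. Note that $t\to\infty$ and $T/t^2\to\infty$ as $N\to\infty$. For each $n\in\{1,2,4,\dots\}$ with $n\le t$, set

$$a_n=nt/4,\qquad\epsilon_n^2=Bn(nt)^{2-q},\qquad\psi_n=28\epsilon_n/t.$$

Thus $\psi_na_n=7n\epsilon_n$.

The space $H$ has one coordinate $\tau$. It also has a *block* $(n,i)$ for each such $n$ and each integer $i$ with $-4\le i\le T/(2a_n)$. This block has its own coordinates $\xi_1,\dots,\xi_{2n},\zeta_1,\dots,\zeta_{2n}$. For it, define

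$$\ell_l=\psi_n(\tau-ia_n)-\xi_l-\zeta_l-3l\epsilon_n,\qquad h_{n,i}=\epsilon_n\max\{0,\ell_1,\dots,\ell_{2n}\},$$

and impose the constraints

$$\xi_l\ge0,\qquad\xi_l\ge2\psi_n\big(\tau-(i+8)a_n\big),\qquad0\le\zeta_l\le7n\epsilon_n.\tag{20}$$

Let $W$ be the polyhedron defined by all these constraints, with indicator function $\iota_W$. Let $h=\sum h_{n,i}$. We take $f$ to be the Moreau envelope of

$$\varphi=-\min\{\tau,T\}+h+\iota_W,$$

with $P=\operatorname{prox}_\varphi$ and $x^0=0\in W$.

Let $e_\tau$ be the unit vector of the coordinate $\tau$. Let $\omega$ have $\tau=1$, and $\xi_l=2\psi_n$, $\zeta_l=0$ in every block. It is a recession direction of $W$. For each $n$ there are at most $32(N+1)$ coordinates $\xi_l$. Therefore, with an absolute constant $C$,

$$\|\omega-e_\tau\|^2\le CBNt^{-q}\sum_nn^{3-q}\le\kappa^2,$$

provided that $\Theta$, and then $N$, are large. Finally, write

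$$W_\mu=W\cap\{\tau\ge\mu\},\qquad d_\mu(z)=\operatorname{dist}(z,W_\mu),\qquad d(z)=d_{-\infty}(z)=\operatorname{dist}(z,W).$$

**Lemma 6.** *The following statements hold.*

*(i) $0\le h\le\sqrt t-1$ on $W$, and $h=0$ on $W_T$. In particular, $F_*=-T$ and $D\le2T$.*

*(ii) $\partial_\tau f\ge-1$, $\tau(Pz)\le\tau(z)+1$ and $d(z)\le\|\nabla f(z)\|$. If $\tau(z)+1<T$, then $\|\nabla f(z)\|\ge\frac12$.*

*(iii) $d_{\mu'}(z)\le(1+\kappa)d_\mu(z)+2(\mu'-\max\{\mu,\tau(z)\})_+$.*

**Proof.** (i) On $W$,

$$\ell_l<\psi_n(\tau-ia_n)-2\psi_n(\tau-(i+8)a_n)_+.$$

So $h_{n,i}$ vanishes unless $ia_n<\tau<(i+16)a_n$, and it is at most $56n\epsilon_n^2\le56Bn/t$. At most 16 blocks contribute for each $n$, so $h\le1792B\le\sqrt t-1$. Also $(i+16)a_n\le T$. Hence $h=0$ on $W_T$, and $T\omega$ is a minimizer.

(ii) By the sum rule, $\nabla f(z)\in\partial\varphi(Pz)$ is a sum of the following terms:

- a vector $-\theta e_\tau$, where $\theta\in[0,1]$, and $\theta=1$ if $\tau(Pz)<T$;
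- a normal vector to $W$ at $Pz$;
- for each block, a vector $\epsilon_n\sum_lp_l\nabla\ell_l$ with $p_l\ge0$ and $\sum_lp_l\le1$.

Here $p_l>0$ only if $\ell_l$ attains the maximum in $h_{n,i}(Pz)$. If that maximum is positive, then $\sum_lp_l=1$.

All terms except the first have a nonnegative $\tau$-component and a nonpositive inner product with $\omega$. Since $\|\omega\|\le2$ and $Pz=z-\nabla f(z)\in W$, the claims follow.

(iii) Let $u$ be the point of $W_\mu$ nearest to $z$. Add $(\tau(z)-\tau(u))_+\,\omega$ to it. The resulting point lies in $W$, has $\tau\ge\max\{\mu,\tau(z)\}$, and is within $(1+\kappa)d_\mu(z)$ of $z$. Continue along $\omega$ until $\tau\ge\mu'$. $\square$

For a fixed block, let $H_m$ be the subspace on which that block has $\xi_l=\zeta_l=0$ for all $l>m$.

**Lemma 7.** *Fix a block $(n,i)$. Let $z\in H_m$ satisfy $\tau(z)+1<(i+8)a_n$.*

*(i) We have $\nabla f(z)\in H_{m+1}$. If $\tau(z)+1\le ia_n$, then $\nabla f(z)\in H_m$.*

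*(ii) If $m\le2n-2$, $\tau(Pz)\ge(i+1)a_n$ and $\alpha\ge30n^2$, then*

$$d(z-\alpha\nabla f(z))^2\ge\epsilon_n^2\alpha^2/(8n).$$

**Proof.** (i) The second constraint in (20) is inactive at $Pz$. The description of $\nabla f(z)$ above therefore gives, for $l>m$,

$$0\le\xi_l(Pz)\le\epsilon_np_l,\qquad0\le\zeta_l(Pz)\le\epsilon_np_l.$$

For $l\ge m+2$, it follows that $\ell_l(Pz)<\ell_{m+1}(Pz)$, so $p_l=0$. Thus $Pz\in H_{m+1}$. If $\tau(z)+1\le ia_n$, then all $\ell_l(Pz)$ are negative, all $p_l$ vanish, and $Pz\in H_m$.

(ii) By (i), $\ell_{2n}(Pz)\ge\psi_na_n-6n\epsilon_n>0$, so $\sum_lp_l=1$. If $p_l>0$, then $\ell_l(Pz)\ge\ell_{2n}(Pz)$, which gives $\zeta_l(Pz)\le6n\epsilon_n$. The upper constraint on $\zeta_l$ is then inactive, and $\partial_{\zeta_l}f(z)\le-\epsilon_np_l$.

For $y=z-\alpha\nabla f(z)=Pz-(\alpha-1)\nabla f(z)$, we conclude that

$$\sum_{l=1}^{2n}\big(\zeta_l(y)-7n\epsilon_n\big)_+\ge(\alpha-1-14n^2)\epsilon_n\ge\alpha\epsilon_n/2.$$

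The Cauchy–Schwarz inequality gives the claim. $\square$

**Proof of Theorem 2.** Fix a run. Put $\tau_k=\tau(x^k)$, $G_k=\|\nabla f(x^k)\|$ and

$$\mu_k=\sqrt t+\max_{z\in Z_k}\tau(z),\qquad R_k=d_{\mu_k}(x^k),\qquad\hat R_k=\max\{R_k,8\sqrt t\}.$$

Lemmas 2(i) and 6(i)–(ii) give $W_{\mu_k}\subseteq K_k$. So (3) implies

$$\sqrt c\,\alpha_kG_k\le R_k.\tag{21}$$

Call $k$ a *record* if $k=0$ or $\mu_k>\mu_{k-1}$. Since $\tau(y^k)\le\tau_k+\alpha_k$, Lemma 6(iii) shows that every record satisfies

$$R_k\le(1+\kappa)d(x^k)+2\alpha_k+2\sqrt t.\tag{22}$$

We prove by induction that every record $k\le N$ satisfies

$$\text{(a)}\quad\hat R_k\le\Lambda/\kappa,\qquad\qquad\text{(b)}\quad\tau_k+\hat R_k/\kappa\le t(k+1).$$

Since $\mu_k\le\tau_k+R_k$, statement (b) gives $\mu_k\le t(k+1)$. When treating the record $k$, we may therefore assume $\mu_l\le t(l+1)$ for all $l<k$.

*Step 1: motion between records.* Let $j$ be the preceding record. We claim that

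$$\tau_k\le\tau_j+2\hat R_j,\qquad d_{\mu_j}(x^k)\le(1-6\kappa)\hat R_j.\tag{23}$$

For $k=0$, set $j=-1$, $\mu_j=-\infty$ and $\tau_j=\hat R_j=0$. Then (23) holds, and so do (a) and (b) for $j$.

For $k>0$, let $u$ be the point of $W_{\mu_j}$ nearest to $x^j$. Inequality (3) at the steps $j,\dots,k-1$ gives

$$\|x^k-u\|^2\le R_j^2-c\alpha_j^2G_j^2.$$

This proves the first part of (23), and also the second if $R_j<4\sqrt t$. Suppose $R_j\ge4\sqrt t$. Using (22) with $\alpha_j\ge c$ and $G_j\ge\max\{d(x^j),\frac12\}$, we get $\alpha_jG_j\ge cR_j/12$. Hence $\|x^k-u\|\le(1-c^3/288)R_j$, as claimed.

By (23) and (b) for $j$, we have $\tau_k\le tk$. Hence $G_k\ge\frac12$, and (21) gives

$$\alpha_k\le R_k/(2\kappa).\tag{24}$$

*Step 2: what the test implies.* We claim that

$$\alpha_k\ge\sqrt t\quad\Longrightarrow\quad G_k\le8/\sqrt c\quad\text{and}\quad d(y^k)^2\le\alpha_k^{4-q}/\kappa.\tag{25}$$

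By (21) and (22), $\sqrt c\,\alpha_kG_k\le2G_k+4\alpha_k$. Since $t$ is large, this gives the bound on $G_k$.

Under (2), $d(y^k)\le\|\nabla f(y^k)\|\le2G_k$. Under (4), Lemma 6(i) and the nonexpansiveness of $P$ give

$$\|\nabla f(y^k)\|^2\le G_k^2+2\big(\varphi(Px^k)-\varphi(Py^k)\big)\le G_k^2+2\alpha_kG_k+2\sqrt t.$$

In both cases $d(y^k)^2\le(256/c)\alpha_k^{4-q}$, which proves (25).

*Step 3: proof of (a).* Put $\mu'=\max\{\mu_j,\tau_k+\sqrt t\}$ and $\Delta=(\tau(y^k)-\mu')_+$. We first show that

$$\Delta\le\max\{\Lambda,\kappa^2\alpha_k\}.\tag{26}$$

Suppose not. Then $\alpha_k\ge\Delta>\Lambda$, so (25) applies. There are at least $\Lambda/(4t)$ blocks $(1,i)$ with $\mu'\le ia_1\le\mu'+\Lambda/8$. For each of them, Lemmas 2(ii) and 7(i) show inductively that all points up to and including $y^k$ lie in $H_0$.

Let $z\in W$. If $\tau(z)<\mu'+\Delta/2$, then $\|y^k-z\|\ge\Delta/2$. Otherwise, (20) gives $\xi_1(z)\ge\psi_1\Delta/2$ in each of these blocks. Thus, for large $t$,

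$$d(y^k)^2\ge\min\Big\{\frac{\Delta^2}4,\ \frac{\Lambda\psi_1^2\Delta^2}{16t}\Big\}\ge Bt^{-1-q}\Lambda\Delta^2.$$

On the other hand, (25) and $\alpha_k<\Delta/\kappa^2$ give $d(y^k)^2\le\kappa^{-3}\Delta^{4-q}$. Hence

$$\kappa^{-3}\ge Bt^{-1-q}\Lambda^{q-1}\ge B\kappa^{27}=\kappa^{-4},$$

which is false. This proves (26).

Now $\mu_k\le\max\{\mu_j,\tau_k\}+2\sqrt t+\Delta$. By Lemma 6(iii), (23), (24) and (26),

$$R_k\le(1-5\kappa)\hat R_j+3\Lambda+\kappa R_k.$$

Since $\hat R_j\le\Lambda/\kappa$, statement (a) follows.

*Step 4: proof of (b).* Put $A=2\alpha_k+8\sqrt t$. By (22) and (23),

$$\hat R_k\le(1-5\kappa)\hat R_j+A.$$

If $A\le3\kappa\hat R_j$, then $\tau_k+\hat R_k/\kappa\le\tau_j+\hat R_j/\kappa$, and (b) follows. Otherwise $\hat R_k\le A/\kappa$, and it suffices to prove

$$\tau_k+A/\kappa^2\le t(k+1).\tag{27}$$

Suppose that (27) fails. Since $\tau_k\le tk$, we have $A>\kappa^2t$, and so $\alpha_k\ge A/3\ge\sqrt t$. Choose the power of two $n$ with

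$$4A/\kappa^2\le nt<8A/\kappa^2.$$

Then $nt\le\kappa^{-3}\alpha_k$. By (a) and (24), $\alpha_k\le\kappa^7t^2/2$. Therefore $30n^2\le15\kappa\alpha_k\le\alpha_k$, and $n\le t$.

Consider the block $(n,i)$ with $i=\lceil t(k-n+1)/a_n\rceil$. It exists, because $i\ge-4$ and $ia_n\le T/4$.

Every point of an iteration $l\le k-n$ has $\tau+1\le ia_n$. All later points, up to $x^k$, have $\tau+1<(i+8)a_n$. Each iteration evaluates two gradients, so Lemmas 2(ii) and 7(i) give $x^k\in H_{2n-2}$. Moreover, (25) and the failure of (27) give

$$\tau(Px^k)\ge\tau_k-G_k\ge t(k+1)-nt/2\ge(i+1)a_n.$$

Lemma 7(ii) now yields

$$d(y^k)^2\ge\tfrac B8\alpha_k^2(nt)^{2-q}\ge\tfrac B8\kappa^6\alpha_k^{4-q}.$$

This contradicts (25), and the induction is complete.

*Conclusion.* We have $\mu_N\le t(N+1)=T/4$. Every $z$ in the convex hull of $Z_N$ therefore satisfies $f(z)\ge\varphi(Pz)\ge-T/4$. Hence

$$f(z)-F_*\ge\tfrac34T\ge\frac{3D^2}{16T}.$$

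Since $T$ is of order $N^{1+1/q}(\log N)^{(4-q)/q}$, the theorem follows. $\square$

## 4. Application to Compressed Sensing

The test problem of [4] is the LASSO problem

$$\min_x\ \tfrac12\|Ax-b\|_2^2+\lambda\|x\|_1,\qquad\lambda>0,\tag{28}$$

for which $L=\|A\|^2$. With $q=3$, one iteration of Algorithm 4 needs three matrix-vector products and two soft thresholdings.

Problem (28) has quadratic growth on bounded sets [23]. That is, for every ball there is $\mu>0$ such that $F(x)-F_*\ge\frac\mu2\operatorname{dist}(x,S_*)^2$ on that ball.

**Corollary 1.** *Let $\mu\le L$ be a growth constant on the ball of radius $D$ about the solution nearest to $x^0$. Let $N=\lceil C(L/\mu)^{q/(q+1)}\rceil$, where $C=C(\delta)$ is sufficiently large. Run Algorithm 4 repeatedly, restarting each time from $w_N$. The iterates are Fejér monotone. For $0<\varepsilon\le D/2$, they come within distance $\varepsilon$ of $S_*$ after*

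$$O\big((L/\mu)^{q/(q+1)}\log(D/\varepsilon)\big)$$

*iterations.*

**Proof.** A restart is a short step, so Fejér monotonicity is preserved and the iterates stay in the ball. By Theorem 1 and quadratic growth, each run halves the distance to $S_*$. $\square$

The exponent of $L/\mu$ is $4/5$ under the gradient test and $3/4$ under the descent test. The usual estimate for the forward-backward method has exponent $1$. These are worst-case guarantees, and we report no numerical experiments.

## 5. Conclusions

For convex problems with a Lipschitz gradient, forward-backward contraction methods can be polynomially faster than $1/k$ while remaining Fejér monotone. They cannot reach Nesterov's rate. The optimal exponent is $5/4$ under the gradient test and $4/3$ under the descent test, so the choice of test changes the order of convergence that is attainable.

The lower bounds concern runs in the sense of Definition 1, in dimensions that grow with the number of iterations. We leave open whether the logarithmic factor under the descent test is necessary, and whether the same rates can be attained without a bound on $L$.
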